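# Limits of Heterogeneous Hypergraph Recovery from its Graph Projection when Degrees Are Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgan and Guo showed that, in a random hypergraph with finitely many fixed degrees (hyperedge sizes), the maximal cliques of the projected graph recover the hyperedges of degree $d$ under one inequality on the densities. We study how far this extends when the other degrees grow with the number of vertices $n$. For degrees up to $n^\kappa$ with $\kappa\le 1/2$, we find the sharp additional condition that maximal clique estimation needs in the worst case. At degree $\sqrt n$, its threshold for every $d$ drops to its threshold for $d=3$. A different polynomial-time estimator succeeds under the original inequality, stated for the edge density, with no bound on the degrees. We also prove a lower bound for all estimators: large hyperedges can hide small ones even when they are revealed and cover a vanishing fraction of pairs. For power-law degrees with exponent $\tau>2$ and cutoff $\sqrt n$, we determine both the optimal threshold and the maximal clique threshold. They differ exactly when $\tau<(d+3)/2$.

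## 1 Introduction

Many networks record group interactions, such as co-authorship, only through the pairs that the groups contain. Bresler, Guo and Polyanskiy [BGP24] asked when the groups can be recovered if they form a random $d$-uniform hypergraph. With $n^{1+\delta}$ hyperedges, the threshold for recovering almost all of them is $\delta=\frac{d-1}{d+1}$ [BGPY25]. Gong, Li and Xu [GLX25] found the threshold in the presence of independent edge noise.

Morgan and Guo [MG26] allow fixed degrees $d_1<\dots<d_k$, with $n^{1+\delta_j+o(1)}$ expected hyperedges of degree $d_j$ and $0<\delta_j<1$. Their estimator, *maximal clique estimation*, outputs the maximal cliques of size $d_j$. They prove that it succeeds for $d_j\ge3$ if

$$\delta^*:=\max_i\delta_i<T_{d_j}(\delta_j),\qquad\text{where}\quad T_d(\delta):=\frac{d-2}{d}+\frac{2\delta}{d(d-1)}. \tag{1}$$

Inequality (1) says that true hyperedges outnumber the cliques whose edges all come from different hyperedges. It involves the other layers only through the edge density, so one might expect their degrees to be irrelevant.

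Group sizes in applications are often heavy-tailed, so we remove the bound on the degrees. We use the following model, which was suggested in [BGPY25, Section 3].

**Definition 1 (Heterogeneous Random Hypergraph with Arbitrary Degrees).** Let $p_2,\dots,p_n\in[0,1]$ depend on $n$. Each $S\subseteq[n]$ with $|S|\ge2$ belongs to $\mathcal H$ independently with probability $p_{|S|}$. We observe the graph $\psi$ of all pairs that lie in some hyperedge. *Layer $s$* is the set $\mathcal H_s$ of hyperedges of degree $s$. We write

$$N_s=\binom ns p_s,\qquad q=\sum_{s\ge 2}\binom{n-2}{s-2}p_s$$

for the expected size of layer $s$ and the expected number of hyperedges through a pair.

In the model of [MG26], $q=n^{\delta^*-1+o(1)}$. The target degree $d\ge3$ is fixed throughout. As in [MG26], an estimator *succeeds* if

$$\mathbb E\,|\mathcal H_d\triangle\widehat{\mathcal H}_d|=o(N_d).$$

We call recovery *impossible* if every estimator, even one that knows all the $p_s$, has expected error at least $(1-o(1))N_d$. The empty estimate has error $N_d$.

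### 1.1 Results

Our first result shows that the degrees of the other layers do matter to maximal clique estimation. Write $z_+=\max\{z,0\}$.

**Theorem 1.1 (Limit of Maximal Clique Estimation).** Fix $0<\kappa\le\frac12$ and $0<\delta\le\beta<1$ with $\beta<T_d(\delta)$. Consider the models with $N_d=n^{1+\delta+o(1)}$, $q\le n^{\beta-1+o(1)}$ and all degrees at most $n^\kappa$. Put $\gamma=(\min\{1-\beta,1-\kappa\}-\kappa)_+$. If

$$3\beta-(d-3)\gamma<1+\delta, \tag{2}$$

then maximal clique estimation succeeds in every such model. If (2) is strictly reversed, then in some such model with two layers its expected number of false positives is at least $n^{\Omega(1)}N_d$.

At $\kappa=\frac12$, condition (2) is $\beta<T_3(\delta)$, whatever the value of $d$. For $d\ge4$ and $\delta<\frac{d-1}{d+1}$, letting $\beta\uparrow T_d(\delta)$ in (2) shows that the full guarantee of [MG26] extends to degrees $n^\kappa$ exactly when $\kappa\le\delta/(d-1)$.

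The loss can be avoided by finding the large hyperedges first.

> **Algorithm 1 (Isolated Clique Estimation).** Given $0<\varepsilon<1$, set $t=\lceil5(d+3)/\varepsilon\rceil$ and $D=t^4$. Call a clique $C$ *isolated* if every vertex outside $C$ has fewer than $|C|/t^3$ neighbors in $C$.
>
> 1. If $\psi$ has more than $n^{2-\varepsilon/2}$ edges, stop and output nothing.
> 2. For each set of $t$ vertices, form its union with its common neighbors. Let $\mathcal C$ consist of those unions that are isolated cliques of size at least $D$.
> 3. Let $R$ be $\psi$ with all edges inside members of $\mathcal C$ deleted.
> 4. Output the $d$-cliques of $R$ that are maximal in $\psi$ (*rule A*), or those that are maximal in $R$ (*rule B*).

For fixed $d$ and $\varepsilon$, this takes polynomial time.

**Theorem 1.2 (Achievability for Arbitrary Degrees).** Suppose $q\le n^{-\varepsilon}$ for a fixed $0<\varepsilon<1$.

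1. With probability $1-o(1)$, $\mathcal C$ is exactly the set of hyperedges of degree at least $D$.
2. Suppose also that $N_d=n^{1+\delta+o(1)}$ with $0<\delta<1$, that $N_r\le n^{1+\delta^*+o(1)}$ for every fixed $r$, and that $\delta^*<T_d(\delta)$. Then rule A succeeds if $nq^d\to0$. Rule B succeeds if $qN_r=o(N_d)$ for every fixed $r>d$.

In particular, if $N_d=n^{1+\delta+o(1)}$ with $0<\delta<1$ and $q\le n^{\beta-1+o(1)}$ with $\beta<T_d(\delta)$, then rule A with any $0<\varepsilon<1-\beta$ succeeds.

In part 2, the layers of growing degree do not count toward $\delta^*$, and may be much denser than (1) allows. They enter through the two side conditions. The next theorem shows that some side condition is necessary.

**Theorem 1.3 (Masking Lower Bound).** Fix $r\ge2$ and $0<\rho<1/(r-1)$. Suppose $N_d=n^{1+\delta+o(1)}$ and $N_r=n^{1+\delta'+o(1)}$ with $\delta,\delta'\in(0,1)$. Suppose some degree $L\notin\{d,r\}$, fixed or growing, has $N_L\ge n^{2-\rho-o(1)}$. Then recovery of layer $d$ is impossible, even if $\mathcal H_L$ is revealed, in each of these cases:

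- (a) $r>d$ and $\delta'-\rho\left(\binom r2-\binom d2\right)>\delta$;
- (b) $\delta'-\rho\left(\binom r2-1\right)>T_d(\delta)$.

This already applies in the model of [MG26]. Take degrees $(3,4,22)$ with exponents $(0.02,\,0.3,\,0.91)$. Layer 22 satisfies (1), and without it so do layers 3 and 4. Yet layer 3 cannot be recovered, by (a) with $\rho=0.09$. Hyperedges of degree 4 with three edges hidden under layer 22 imitate the true triples and outnumber them.

Call a layer of the model of [MG26] *robustly recoverable* if some estimator succeeds whenever we add layers whose least degree tends to infinity, subject to $q\le n^{-\Omega(1)}$.

**Corollary 1.4.** Let $d_j\ge3$ and $\delta^*\ne T_{d_j}(\delta_j)$. The layer of degree $d_j$ is robustly recoverable if and only if (1) holds and $\delta_j\ge\delta_i$ for all $i>j$.

Our last result treats power-law degrees.

**Theorem 1.5 (Power-Law Degrees).** Fix $\tau>2$, $0<\delta<1$ and $0<\kappa\le1$. Let $N_s=n^{1+\delta}s^{-\tau}$ for $2\le s\le n^\kappa$, and $N_s=0$ otherwise.

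1. Layer $d$ can be recovered in polynomial time if $\delta<\delta_{\rm opt}$, and recovery is impossible if $\delta>\delta_{\rm opt}$, where
$$\delta_{\rm opt}=\min\left\{\frac{d-1}{d+1},\ 1-\kappa(3-\tau)\right\}.$$
2. Let $\kappa=\frac12$. Maximal clique estimation succeeds if $\delta<\delta_{\rm mc}$ and does not succeed if $\delta>\delta_{\rm mc}$, where
$$\delta_{\rm mc}=\min\left\{\frac{d-1}{d+1},\ \frac{\tau-2}{\tau-1},\ \frac{3\tau-7}{4}\right\}.$$

For $\kappa=\frac12$, we have $\delta_{\rm mc}<\delta_{\rm opt}$ exactly when $\tau<(d+3)/2$. For example, $d=9$ gives the following values.

| $\tau$ | $7/3$ | $5/2$ | $3$ | $4$ | $6$ |
|---|---|---|---|---|---|
| $\delta_{\rm mc}$ | $0$ | $1/8$ | $1/2$ | $2/3$ | $4/5$ |
| $\delta_{\rm opt}$ | $2/3$ | $3/4$ | $4/5$ | $4/5$ | $4/5$ |

Several ingredients come from earlier work. Bounding clique probabilities through covers is the method of [BGP24, MG26]. Wang and Kleinberg [WK24] describe the deterministic patterns that make maximal cliques err. Large groups have been studied in random intersection graphs, where all group sizes follow one binomial law [BT06, NRS12, GRS25]. Finding a group from the common neighbors of a few members appears in [BT06, AGSS12], and isolation is a form of the gap conditions of [MSST08, AGSS12]. The case $r=2$ of Theorem 1.3(b) follows from [GLX25], and the converse at $\frac{d-1}{d+1}$ in Theorem 1.5 is from [BGPY25].

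## 2 Notation

Let $V=[d]$. The *trace* of a set $S$ is $S\cap V$. A *proper cover* is a family $\mathcal U$ of subsets of $V$, each of size between $2$ and $d-1$, such that every pair in $V$ lies in a member. We use two examples:

- the *clique plus star* cover $\{[d-1]\}\cup\{\{i,d\}:i<d\}$;
- the *three-set* cover $\{V\setminus\{1\},\,V\setminus\{2\},\,\{1,2\}\}$.

For $r\ge2$, the expected number of hyperedges of degree at most $L$ through a given $r$-set is

$$\mu_r(L)=\sum_{r\le s\le L}\binom{n-r}{s-r}p_s=\sum_{r\le s\le L}N_s\binom sr\Big/\binom nr .$$

Thus $q=\mu_2(n)$. Let $A_{\rm FP}$ be the event that $V$ is a maximal clique of $\psi$ and is not a hyperedge. Maximal clique estimation has $\binom nd\mathbb P(A_{\rm FP})$ false positives in expectation. Implied constants may depend on all fixed parameters.

## 3 Preliminaries

The proofs of the next two facts are in the appendix.

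**Lemma 3.1.** For $L\le n$ we have $\mu_r(L)\le q(L/n)^{r-2}$. Given sets $u_1,\dots,u_m$ of size at least 2, the probability that there are distinct hyperedges $S_i\supseteq u_i$ with $|S_i|\le L_i$ is at most $\prod_i\mu_{|u_i|}(L_i)$. If we condition on some sets being hyperedges, the same bound holds for the remaining hyperedges.

**Lemma 3.2.** The inequality $1-\varepsilon<T_d(\delta)$ is equivalent to $\binom d2\varepsilon>d-1-\delta$. For $0<\delta<1$, it implies $d\varepsilon>2-\delta>1$.

## 4 Outline

Section 5 bounds the two error probabilities of maximal clique estimation from both sides, and identifies the isolated cliques. Section 6 states two inequalities for proper covers, which evaluate the upper bounds. Section 7 proves the main results.

## 5 Probabilities of Clique Events in $\psi$

**Lemma 5.1 (False Negatives).** Condition on $V\in\mathcal H$.

- (a) With probability at least $1-\binom d2q-n\mu_2(L)^d$, no other hyperedge contains two vertices of $V$, and no outside vertex is joined to all of $V$ by hyperedges of degree at most $L$.
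- (b) If all degrees are at most $\sqrt n$, $q=O(1)$ and $nq^d=\Omega(1)$, then $V$ fails to be maximal with probability $\Omega(1)$.

*Proof.* (a) The first property fails with probability at most $\binom d2q$. When it holds, joining an outside vertex to all of $V$ takes $d$ distinct hyperedges. Apply Lemma 3.1 and sum over that vertex.

(b) For $v\in V$, let $W_v$ be the set of outside vertices that lie in a hyperedge with trace $\{v\}$. These $d$ sets are independent. Lemma 3.1 and $q=\Omega(n^{-1/d})$ give $\mu_3(n)\le q/\sqrt n=O(q^2)$. Hence, for distinct $w,w'\notin V$,

$$\mathbb P(w\in W_v)\ge1-\exp\big(-q+d\mu_3(n)\big)=\Omega(q),\qquad \mathbb P(w,w'\in W_v)\le q^2+\mu_3(n)=O(q^2).$$

So $Z=|\bigcap_vW_v|$ satisfies $\mathbb EZ=\Omega(nq^d)=\Omega(1)$ and $\mathbb EZ^2\le\mathbb EZ+O((\mathbb EZ)^2)$. Cauchy–Schwarz gives $\mathbb P(Z>0)=\Omega(1)$. ∎

On $A_{\rm FP}$, no hyperedge contains $V$, so the traces of size at least 2 form a proper cover. By Lemma 3.1,

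$$\mathbb P(A_{\rm FP})\le\sum_{\mathcal U\text{ proper}}\ \prod_{u\in\mathcal U}\mu_{|u|}(n). \tag{3}$$

A clique built from very large hyperedges need not be maximal, so (3) is not always tight. The next lemma gives degrees below which each term does contribute.

**Lemma 5.2 (False Positives).** Suppose $nq^d\to0$. Let $\mathcal U$ be a proper cover. For each $u\in\mathcal U$, let $L_u=o(\sqrt n)$ satisfy $L_uq^{d-|u|}\to0$. Then

$$\mathbb P(A_{\rm FP})\ge(1-o(1))\prod_{u\in\mathcal U}\mu_{|u|}(L_u).$$

*Proof.* Consider tuples $(S_u)_{u\in\mathcal U}$ with $S_u\supseteq u$ and $|S_u|\le L_u$, weighted by $\prod_up_{|S_u|}$. Their total weight is $\prod_u\mu_{|u|}(L_u)$. Call a tuple *separated* if the sets $S_u\setminus u$ are disjoint from $V$ and from one another. For each choice of sizes, only an $O(\max_uL_u^2/n)=o(1)$ fraction of tuples are not separated.

Fix a separated tuple and condition on its sets being hyperedges. Then $V$ is a clique. With probability $1-O(q)$, no other hyperedge contains two vertices of $V$, and in particular $V\notin\mathcal H$.

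On this event, a vertex of $S_u\setminus V$ needs $d-|u|$ distinct further hyperedges to be joined to all of $V$. Any other outside vertex needs $d$ of them. By Lemma 3.1, the probability that some vertex has the required hyperedges is at most

$$\sum_uL_uq^{d-|u|}+nq^d=o(1).$$

Thus, with conditional probability $1-o(1)$ uniformly over the tuples, $A_{\rm FP}$ holds and the $S_u$ are the only hyperedges with two or more vertices in $V$. These events are disjoint for different tuples, and we sum their probabilities. ∎

**Lemma 5.3 (Isolated Cliques).** Suppose $q\le n^{-\varepsilon}$ and all degrees are at most $n^{1-\eta}$, where $\eta=\varepsilon/5$. With probability $1-O(n^{-d})$, step 2 of Algorithm 1 applied to $\psi$ returns exactly the hyperedges of degree at least $D$.

*Proof.* Note that $\eta t\ge d+3$. We first show that the following hold with probability $1-O(n^{-d})$.

1. Every pair lies in fewer than $t$ hyperedges.
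2. Every clique of size $t$ has three vertices in a common hyperedge.
3. For every hyperedge $S$ with $|S|\ge t$, no vertex outside $S$ is adjacent to all of the first $t$ vertices of $S$.
4. Every hyperedge of degree at least $D$ is isolated.

By Lemma 3.1, property 1 fails with probability at most $n^2q^t\le n^{-d}$. Property 2 fails with probability at most $n^tq^{\binom t2}\le n^{-t}\le n^{-d}$.

Next, fix a $t$-set $T$ and a vertex $w\notin T$. If $w$ is adjacent to all of $T$, then $T$ has a partition into parts $B$ such that the sets $B\cup\{w\}$ lie in distinct hyperedges. Since $\mu_{|B|+1}(n)\le n^{-\eta|B|}$,

$$\mathbb P(w\text{ is adjacent to all of }T)\le t^tn^{-\eta t}. \tag{4}$$

This event depends only on sets containing $w$. It is therefore independent of $\{S\in\mathcal H\}$ when $w\notin S$. The expected number of hyperedges is at most $n^2$, so summing (4) over $S$ and $w$ gives property 3.

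If $|S|\ge D$ and $w\notin S$ has at least $|S|/t^3\ge t$ neighbors in $S$, then at least $(|S|/t^4)^t$ of the $t$-subsets of $S$ consist of neighbors of $w$. By (4) and Markov's inequality, this has probability $O(n^{-\eta t})$. The same summation gives property 4.

Now assume properties 1–4. By 3 and 4, every hyperedge of degree at least $D$ belongs to $\mathcal C$.

Conversely, let $C\in\mathcal C$. Suppose that every hyperedge meets $C$ in fewer than $|C|/t^3$ vertices. Choose vertices of $C$ one at a time, each time avoiding all hyperedges that contain two chosen vertices. While fewer than $t$ vertices have been chosen, property 1 shows that at most

$$t+\binom t2\cdot t\cdot\frac{|C|}{t^3}<|C|$$

vertices are unavailable. We obtain a $t$-clique that violates property 2.

Hence some hyperedge $S$ has $|S\cap C|\ge|C|/t^3\ge t$. Isolation of $C$ forces $S\subseteq C$. By property 3, $S$ is a maximal clique, so $S=C$. ∎

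## 6 Combinatorial Properties of Proper Covers

Both lemmas of this section are proved in the appendix. For $\varepsilon<x$, the first is a rescaling of [MG26, Lemma 6.1]. For $\varepsilon>x$, the three-set cover becomes optimal.

**Lemma 6.1.** For $\varepsilon,x>0$, every proper cover satisfies

$$\sum_{u\in\mathcal U}\big(\varepsilon+(|u|-2)x\big)\ \ge\ \min\left\{\binom d2\varepsilon,\ \ 3\varepsilon+(d-3)\big(x+\min\{\varepsilon,x\}\big)\right\}.$$

The second value is attained by the clique plus star cover if $\varepsilon\le x$, and by the three-set cover if $\varepsilon\ge x$.

Under a power law, the cost of a trace is no longer affine in its size. The next lemma treats the costs that arise once maximality is taken into account.

**Lemma 6.2.** Let $a>2$ and $\max\{\frac1a,\frac2{d+1}\}<\varepsilon\le\frac12$. For $2\le s\le d-1$, put

$$\kappa_s=\min\{\tfrac12,\ \varepsilon(d-s)\},\qquad c_s=s-2+\varepsilon-\kappa_s(s-a)_+ .$$

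Then every proper cover satisfies $\sum_{u\in\mathcal U}c_{|u|}>d-2+\varepsilon$.

## 7 Proofs of the Main Results

### 7.1 Proof of Theorem 1.1

Put $\varepsilon=1-\beta$ and $x=1-\kappa$. Lemma 3.2 gives $nq^d\to0$. By Lemma 5.1(a) with $L=n$, the expected number of false negatives is $o(N_d)$.

Assume (2). If $\varepsilon<\kappa$, then $\gamma=0$ and $\beta>\frac12$. This gives $3\beta>1+\beta\ge1+\delta$, contrary to (2). Hence $\varepsilon\ge\kappa$ and $\gamma=\min\{\varepsilon,x\}-\kappa$.

Lemma 3.1 gives $\mu_r(n)\le n^{-\varepsilon-(r-2)x+o(1)}$. By (3) and Lemma 6.1,

$$\binom nd\mathbb P(A_{\rm FP})\le n^{\max\{d-\binom d2\varepsilon,\ 3\beta-(d-3)\gamma\}+o(1)}.$$

This is $o(N_d)$ by Lemma 3.2 and (2).

For the converse, let $\kappa'=\min\{\kappa,\varepsilon\}$ and $L=\lfloor n^{\kappa'}/\log n\rfloor$. Take two layers, with

$$p_d=n^{1-d+\delta},\qquad p_L=n^{-\varepsilon}\Big/\binom{n-2}{L-2}.$$

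Then $q\le2n^{-\varepsilon}$, $L=o(\sqrt n)$ and $Lq\to0$. Also $\mu_r(L)\ge n^{-\varepsilon-(r-2)(1-\kappa')-o(1)}$ for fixed $r$.

Apply Lemma 5.2 with every $L_u=L$ to the cover that attains the second value in Lemma 6.1 for $x=1-\kappa'$. Since $\min\{\varepsilon,1-\kappa'\}-\kappa'=\gamma$, the expected number of false positives is at least $n^{3\beta-(d-3)\gamma-o(1)}$. This is $n^{\Omega(1)}N_d$ when (2) is strictly reversed. ∎

### 7.2 Proof of Theorem 1.2

By Markov's inequality, the algorithm stops in step 1 with probability $o(1)$. The same holds conditionally on $V\in\mathcal H$.

Let $\mathcal H'$ consist of the hyperedges of degree at most $n^{1-\varepsilon/5}$. For large $n$, any larger hyperedge makes the algorithm stop. Thus $\mathcal H=\mathcal H'$ whenever it continues, and part 1 follows from Lemma 5.3 applied to $\mathcal H'$.

For part 2, the exceptional event of Lemma 5.3 contributes $O(n^{-d})\binom nd=O(1)$ expected errors. Outside it, if the algorithm continues, $R$ consists of the edges of $\psi$ that lie in no hyperedge of degree at least $D$. Put $\varepsilon^*=1-\delta^*$. Since $D$ is fixed,

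$$\mu_r(D)\le n^{-\varepsilon^*-(r-2)+o(1)}.$$

*False negatives.* Apply Lemma 5.1(a), whose first property makes $V$ a clique of $R$. For rule A, take $L=n$ and use $nq^d\to0$. For rule B, take $L=D$ and use $d\varepsilon^*>1$ from Lemma 3.2. In both cases, a hyperedge is missed with probability $o(1)$.

*False positives contained in no hyperedge.* Such a set has a proper cover by traces of hyperedges of degree less than $D$. By Lemma 3.1 and Lemma 6.1 with $x=1$, their expected number is at most

$$n^{\max\{d-\binom d2\varepsilon^*,\ 3-d\varepsilon^*\}+o(1)}.$$

This is $o(N_d)$ by Lemma 3.2.

*False positives contained in a hyperedge $S$.* Rule A outputs none of these. Under rule B, we must have $d<|S|<D$. Moreover, maximality in $R$ requires some pair of $S$ to lie in a hyperedge of degree at least $D$. The expected number of such outputs is at most

$$\sum_{d<r<D}\binom rd\binom r2\,qN_r=o(N_d).$$

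Finally, if $q\le n^{\beta-1+o(1)}$ with $\beta<T_d(\delta)$, then $N_r\le n^2q$ allows the choice $\delta^*=\beta$. Lemma 3.2 gives $nq^d\to0$, so rule A succeeds. ∎

### 7.3 Proof of Theorem 1.3 and Corollary 1.4

Let $W$ be the projection of $\mathcal H_L$. We first find an Erdős–Rényi graph inside $W$, by a Poisson coupling of the kind used for random intersection graphs [Ryb13].

Give each $L$-set an independent Poisson number of tokens with mean $p_L$. Since $1-\exp(-p_L)\le p_L$, we may arrange that every set with a token is a hyperedge. Let each token select a uniform pair from its set. The pairs then receive independent Poisson numbers of selections, with mean $N_L/\binom n2$. Hence $W$ contains a copy of $G(n,\pi)$ with $\pi\ge n^{-\rho-o(1)}$.

Call $W$ *good* if every set of $i\le r-1$ vertices has at least $n\pi^i/2$ common neighbors in $W$ outside $V$. Since $\rho(r-1)<1$, the Chernoff bound shows that $W$ is good with probability $1-o(1)$.

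Let $\mathcal U=\{V\}$ in case (a), and $\mathcal U=\binom V2$ in case (b). For $u\in\mathcal U$, let $\mathcal F_u$ be the family of $r$-sets $S$ with trace $u$ such that every pair of $S$ not contained in $u$ is an edge of $W$. These families are determined by $W$, are disjoint, and do not contain $V$.

If $W$ is good, we can build members of $\mathcal F_u$ by adding one vertex at a time to $u$. This gives

$$|\mathcal F_u|\ge\frac1{r!}\prod_{i=|u|}^{r-1}\frac{n\pi^i}{2}.$$

Let $B_u$ indicate that some member of $\mathcal F_u$ is a hyperedge. For good $W$,

$$\mathbb P(B_u=1\mid\mathcal H_L)\ge1-\exp(-p_r|\mathcal F_u|)\ge n^{1-|u|+\delta'-\rho\left(\binom r2-\binom{|u|}2\right)-o(1)}.$$

In each of the cases (a) and (b), the hypothesis now gives, for large $n$,

$$\prod_{u\in\mathcal U}\mathbb P(B_u=1\mid\mathcal H_L)\ge2p_d. \tag{5}$$

Let $\xi$ indicate that $V\in\mathcal H$. Give the estimator the following data:

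- the layer $\mathcal H_L$;
- the status of every set other than $V$ and the members of the families $\mathcal F_u$;
- the bits $Y_u=\max\{\xi,B_u\}$ for $u\in\mathcal U$.

These data determine $\psi$. It is the union of the projections of the revealed hyperedges and the cliques on those $u$ with $Y_u=1$.

Given $\mathcal H_L$, the variables $\xi$ and $B_u$ and the revealed statuses are independent. So the posterior probability $P$ of $\xi=1$ is zero unless every $Y_u=1$. In that case,

$$P\le p_d\Big/\prod_u\mathbb P(B_u=1\mid\mathcal H_L).$$

By (5), $P\le\frac12$ whenever $W$ is good. Every estimator therefore errs on $V$ with probability at least

$$\mathbb E\min\{P,1-P\}\ge\mathbb E\big[P\,\mathbf 1\{W\text{ good}\}\big]=p_d\,\mathbb P(W\text{ good})=(1-o(1))p_d.$$

The same bound holds for every $d$-set, and summing proves Theorem 1.3.

For Corollary 1.4, suppose (1) holds and $\delta_j\ge\delta_i$ for all $i>j$. For each fixed $r$, the added layers do not affect $N_r$ once $n$ is large. Thus $qN_r=o(N_{d_j})$ for every fixed $r>d_j$, and rule B succeeds by Theorem 1.2.

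Otherwise, add a single layer with $L=\lfloor\log n\rfloor$ and $N_L=n^{2-\rho}$. This keeps $q\le n^{-\Omega(1)}$. Take $\rho>0$ sufficiently small. If $\delta_i>\delta_j$ for some $i>j$, apply Theorem 1.3(a) with $r=d_i$. If $\delta^*>T_{d_j}(\delta_j)$, apply Theorem 1.3(b) to a layer attaining $\delta^*$. ∎

### 7.4 Proof of Theorem 1.5

Put $a=\tau-1$. For fixed $r$ and $r\le L\le n^\kappa$, summing $s^{r-\tau}$ gives

$$\mu_r(L)=n^{1+\delta-r+o(1)}L^{(r-a)_+}. \tag{6}$$

In particular, $q=n^{-\varepsilon+o(1)}$, where $\varepsilon=1-\delta-\kappa(2-a)_+$.

**Part 1.** If $\delta<\delta_{\rm opt}$, then $\varepsilon>0$ and $\delta<T_d(\delta)$. Also $N_r\le N_d$ for $r>d$. So rule B, run with parameter $\varepsilon/2$, succeeds by Theorem 1.2 with $\delta^*=\delta$.

Suppose $\delta>\frac{d-1}{d+1}$. By [BGPY25, Theorem 1.1], if $p_d=(c+o(1))n^{1-d+\delta}$ with $c>0$ and there are no other layers, every estimator has expected error at least $(1-o(1))N_d$. An estimator could simulate the other layers itself, so recovery is impossible here too.

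Suppose $\delta>1-\kappa(3-\tau)$. Then $\varepsilon<0$, and $\psi$ is complete except with probability at most $n^2\exp(-q)=o(n^{-d})$. Recovery is again impossible.

**Part 2, success.** Let $\kappa=\frac12$ and $\delta<\delta_{\rm mc}$.

If $a\le2$, then $\varepsilon=a/2-\delta$, and $\delta<\frac{3\tau-7}4$ is equivalent to $3(1-\varepsilon)<1+\delta$. The latter inequality also holds if $a>2$ and $\delta<\frac12$. In both cases, Theorem 1.1 applies with $\beta=1-\varepsilon$, because $\delta\le\beta<T_3(\delta)\le T_d(\delta)$.

It remains to treat $a>2$ and $\varepsilon=1-\delta\le\frac12$. Here $\varepsilon>\max\{\frac1a,\frac2{d+1}\}$. In particular $nq^d\to0$, so Lemma 5.1(a) controls the false negatives.

Call a hyperedge $S$ *oversized* if its trace $u$ satisfies $2\le|u|<d$ and $|S|>n^{\varepsilon(d-|u|)}\log^2n$. Condition on all layers except layer 2, and suppose such an $S$ exists. Each vertex of $S\setminus V$ is independently joined to all of $V\setminus u$ by layer 2 with probability $p_2^{d-|u|}=\Theta(n^{-\varepsilon(d-|u|)})$. Hence $V$ is a maximal clique with probability at most $\exp(-\Omega(\log^2n))$.

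If no hyperedge is oversized, every trace of size $s\in[2,d-1]$ comes from a hyperedge of degree at most $n^{\kappa_s+o(1)}$. By Lemma 3.1, (6) and Lemma 6.2,

$$\mathbb P(A_{\rm FP})\le\exp(-\Omega(\log^2n))+\sum_{\mathcal U\text{ proper}}n^{-\sum_uc_{|u|}+o(1)}=o\big(n^{-(d-2+\varepsilon)}\big)=o(p_d).$$

**Part 2, failure.** By part 1, we may assume $\delta_{\rm mc}<\delta\le\delta_{\rm opt}$, so that $\varepsilon\ge0$. Of the last two terms defining $\delta_{\rm mc}$, the smaller is $\frac{\tau-2}{\tau-1}$ when $a\ge2$ and $\frac{3\tau-7}4$ when $a<2$. Therefore:

- if $a\ge2$, then $\frac2{d+1}\le\varepsilon<\frac1a$, which forces $d\ge4$;
- if $a<2$, then $\varepsilon=a/2-\delta$ and $3(1-\varepsilon)>1+\delta$.

There are four cases, and $a\ge2$ can occur only in the first. Let $\zeta>0$ be a sufficiently small constant.

*Case $\frac1d<\varepsilon<\frac12$ and $d\ge4$.* Here $a\varepsilon<1$. Apply Lemma 5.2 to the clique plus star cover. Take $L_u=n^{\varepsilon-\zeta}$ for the large set and $L_u=n^{1/2-\zeta}$ for the pairs, which is allowed because $(d-2)\varepsilon>\frac12$. By (6), the expected number of false positives has exponent at least

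$$d+\big[1+\delta-(d-1)+\varepsilon(d-1-a)\big]-(d-1)\varepsilon-O(\zeta)=2+\delta-a\varepsilon-O(\zeta)>1+\delta.$$

*Case $\frac13<\varepsilon<\frac12$ and $d=3$.* Use the cover by three pairs, with $L_u=n^{\varepsilon-\zeta}$. The exponent is at least

$$3\delta+3\varepsilon(2-a)-O(\zeta)=1+\delta+(2-a)(3\varepsilon-1)+(1-2\varepsilon)-O(\zeta)>1+\delta.$$

*Case $\varepsilon\ge\frac12$.* Use the three-set cover, with $L_u=n^{1/2-\zeta}$. By (6), $\mu_r(L_u)\ge n^{-\varepsilon-(r-2)/2-O(\zeta)}$. The exponent is at least $3(1-\varepsilon)-O(\zeta)>1+\delta$.

*Case $0\le\varepsilon\le\frac1d$.* Since $a<2$, we have $q=\Theta(n^{-\varepsilon})$. Lemma 5.1(b) gives $\Omega(N_d)$ expected false negatives. ∎

## 8 Conclusion

Inequality (1), stated for the edge density, remains sufficient for recovery with arbitrary degrees. Maximal clique estimation does not attain it in general, while isolated clique estimation does. Large hyperedges can be found exactly whenever $q\le n^{-\Omega(1)}$, but the pairs they cover can still conceal a smaller layer.

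We have not settled the following questions.

1. What happens at equality in the thresholds above?
2. What is the exact threshold of maximal clique estimation when degrees exceed $\sqrt n$? Our matching bounds stop at that cutoff.
3. What is the optimal threshold for a prescribed density of large hyperedges? Corollary 1.4 is sharp for the worst case over this density. For a fixed density, Theorems 1.2 and 1.3 leave a gap.

## Appendix A: Postponed Proofs

### A.1 Proofs of Lemmas 3.1 and 3.2

For $r\le s\le L$,

$$\binom{n-r}{s-r}=\binom{n-2}{s-2}\prod_{i=2}^{r-1}\frac{s-i}{n-i}\le\binom{n-2}{s-2}\left(\frac Ln\right)^{r-2}.$$

This gives the first claim of Lemma 3.1. For the other claims, take a union bound over tuples of distinct sets $S_i$. By independence, each tuple is present with probability $\prod_ip_{|S_i|}$.

For Lemma 3.2, the equivalence follows from $\binom d2(1-T_d(\delta))=d-1-\delta$. Dividing by $(d-1)/2$ gives $d\varepsilon>2-2\delta/(d-1)\ge2-\delta$. ∎

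### A.2 Proof of Lemma 6.1

Fix a proper cover and consider the affine function $f(y)=\sum_u(y+|u|-2)$. The sum in the lemma equals $xf(\varepsilon/x)$. We bound $f$ at three points, the first bound being $f(0)\ge0$.

For $2\le s\le d-1$,

$$\frac2d+s-2-\frac2d\binom s2=\frac{(s-2)(d-1-s)}{d}\ge0.$$

Since $\sum_u\binom{|u|}2\ge\binom d2$, this gives $f(2/d)\ge d-1$.

Next, let $U\subseteq V$ be a minimal set that is contained in no member of $\mathcal U$, and put $k=|U|\ge3$. The $k$ subsets of $U$ of size $k-1$ lie in $k$ distinct members. Each vertex outside $U$ lies in at least two members that meet $U$. For members meeting $U$, write $|u|-1=(|u\cap U|-1)+|u\setminus U|$ and sum. We obtain

$$f(1)\ge k(k-2)+2(d-k)\ge2d-3.$$

Also, the slope of $f$ is $|\mathcal U|\ge k\ge3$. Since $f$ is affine, these bounds give

$$f(y)\ge\begin{cases}\binom d2y,&0\le y\le2/d,\\ dy+d-3,&2/d\le y\le1,\\ 3y+2d-6,&y\ge1.\end{cases}$$

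The last two expressions equal $f$ for the clique plus star cover and the three-set cover, respectively. ∎

### A.3 Proof of Lemma 6.2

Decreasing $a$ can only decrease the $c_s$. We may therefore assume that $a$ is not an integer and that

$$2\le1/\varepsilon<a<(d+1)/2.$$

Put $\sigma=\varepsilon-1/a>0$ and $\nu=2-1/a-a/2$. Since $a>2$, we have $\nu\le\frac12$.

Define $b_0=b_1=0$, and $b_r=r-2+\varepsilon-\frac12(r-a)_+$ for $r\ge2$. Then $b_2=\varepsilon$. For $r\ge2$, we have $b_{r+1}-b_r\ge\frac12$, and $c_r\ge b_r$ whenever $c_r$ is defined. Using $\binom r2-1=(r-2)(r+1)/2$, we get

$$\frac r2-\nu\ \ge\ r-2+\frac1a\ \ge\ \frac1a\binom r2\qquad(2\le r<a). \tag{7}$$

It follows that

$$b_r\ge\sigma+\frac1a\binom r2\quad(2\le r<a),\qquad b_r=\sigma+\frac r2-\nu\quad(r>a). \tag{8}$$

Let $u_0$ be a largest member of $\mathcal U$, and put $j=d-|u_0|\ge1$. Recall that $|\mathcal U|\ge3$.

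**Case 1: $|u_0|<a$.** By (8),

$$\sum_uc_{|u|}\ge\sigma+\frac1a\binom d2=\varepsilon+\frac{(d-2)(d+1)}{2a}>d-2+\varepsilon.$$

**Case 2: $|u_0|>a$ and $j<a/2$.** Write $s=|u_0|$. Delete the vertices of $u_0$ one at a time from all the other members, and track the sum of their $b$-values.

Just before $v$ is deleted, the other members containing $v$ together contain all $j$ vertices of $V\setminus u_0$. Either one of these members has size at least 3, or at least $j$ of them have size 2. The sum therefore drops by at least $\min\{\frac12,\varepsilon j\}=\kappa_s$. Hence

$$\sum_uc_{|u|}\ge c_s+s\kappa_s=s-2+\varepsilon+a\kappa_s>d-2+\varepsilon,$$

because both $a/2$ and $a\varepsilon j$ exceed $j$.

**Case 3: $|u_0|>a$ and $j\ge h:=\lceil a/2\rceil$.** We use the following claim.

> **Claim.** Let $\mathcal B$ be a nonempty family of subsets of an $m$-set, with repetitions allowed, such that $a<|u|\le m-h$ for all $u\in\mathcal B$. Let $\Gamma$ be the set of pairs that lie in no member. Then
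> $$\Phi:=\sum_{u\in\mathcal B}\left(\frac{|u|}2-\nu\right)+\frac{|\Gamma|}a\ \ge\ m-\nu-\frac a2 .$$

Apply the claim with $m=d$ to the members of $\mathcal U$ of size greater than $a$. The remaining members cover $\Gamma$. So (8) gives

$$\sum_uc_{|u|}\ge3\sigma+\Phi\ge3\sigma+d-2+\frac1a>d-2+\varepsilon,$$

as required.

*Proof of the claim.* Take a counterexample with $m$ least. Deleting any vertex $v$ lowers $\Phi$ by at least 1:

- if $v$ lies in two or more members, each of them loses $\frac12$;
- if $v$ lies in exactly one member, that member loses $\frac12$ and $\Gamma$ loses at least $h\ge a/2$ pairs;
- if $v$ lies in no member, $\Gamma$ loses $m-1>a$ pairs.

After the deletion, discard the members whose size has fallen below $a$. By (7), this does not increase $\Phi$. The resulting family violates the inequality of the claim, so by minimality it must also violate a hypothesis. With $s=m-h$, every vertex $v$ therefore satisfies one of the following:

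- (i) some member of size $s$ misses $v$;
- (ii) every member contains $v$ and has size $\lceil a\rceil$.

Let $\ell$ be the number of members of size $s$. A vertex missed by some member must satisfy (i), so $\ell\ge1$. Hence $s>a>h$, and so $m>2h$.

If $\ell\le2$, some vertex lies in all members of size $s$. That vertex satisfies (ii), so all members have the same size and $|\mathcal B|=\ell$.

Let $E=\Phi-(s+h-\nu-a/2)$. We obtain a contradiction by showing that $E\ge0$.

If $\ell=1$, then $|\Gamma|\ge sh$, and

$$E\ge(s-a)\left(\frac ha-\frac12\right)\ge0.$$

If $\ell=2$, let the complements of the two members share $i$ vertices. Then $|\Gamma|\ge(h-i)^2+i(m-i)\ge h^2$, and

$$E\ge\frac{(h-a/2)^2}{a}+\frac a4-\nu\ge0.$$

If $\ell\ge3$, note that every member contributes at least 1 to $\Phi$. Keeping only three members of size $s$ gives

$$E\ge\frac s2-h+\frac a2-2\nu\ge\frac s2-h+\frac a2-1.$$

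Since $s\ge\lceil a\rceil\ge2h-1$, this is nonnegative if $s\ge2h$ or $a\ge3$.

The only remaining possibility is $2<a<3$, $h=2$, $s=3$ and $m=5$. Three triples cannot cover ten pairs, so $\Phi$ has a further contribution of at least $1/a$. Thus $E\ge\frac a2+\frac1a-\frac32\ge0$. This proves the claim and the lemma. ∎
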